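# Kernel Regularity and the Convergence Rate of Least Squares Cross-Validation on the Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the kernel governs the convergence rate of the least squares cross-validation (LSCV) selector for circular data. The density is non-uniform and has a square-integrable second derivative. The kernel profile $k$ is non-negative, has exponential tails, and satisfies an integrated Hölder condition that allows jumps. We prove that the relative error of LSCV is $O_p(n^{-1/10})$ if and only if $(zk(z))'$ is square-integrable, and that the limit is then normal. A monotone kernel with a jump gives the rate $n^{-1/15}$ and Chernoff's distribution. The exponents for which a nondegenerate limit occurs fill exactly the interval $(1/20,1/10]$. Continuity cannot replace the Hölder condition: for each density as above, a generic continuous kernel makes LSCV miss the optimal rate of the integrated squared error along a subsequence.

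## 1 Introduction

The usual argument against LSCV is that its relative error decreases only as $n^{-1/10}$. This rate was found on the real line by [Hall and Marron (1987a)] and [Scott and Terrell (1987)]. [Tsuruta and Sagae (2017)] obtained it for the circular kernels of [Hall et al. (1987)], and compared it with the rate $n^{-5/14}$ of the direct plug-in rule (DPI). The usual argument in favour of LSCV is that no selector estimates the minimizer of the integrated squared error (ISE) faster than $n^{-1/10}$ ([Hall and Marron (1987b)]).

Both arguments treat the exponent $1/10$ as a property of cross-validation. Its derivations, however, differentiate the criterion and need a differentiable kernel. The conditions of [Tsuruta and Sagae (2017)] exclude the rectangular kernel and even the Epanechnikov kernel. First-order optimality is known much more widely, for Hölder continuous kernels ([Stone (1984)]) and for kernels of bounded variation ([Nolan and Pollard (1987)]), but these results give neither the exact rate nor a limit law. Later work treats non-smooth densities ([van Es (1992)]), faster circular plug-in rules ([Tenreiro (2022)]), spheres ([Chacón et al. (2026)]) and flat-top kernels ([Tsuruta (2026)]). We know of no result that identifies the kernels for which the rate $n^{-1/10}$ holds.

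This paper identifies them within the class of Definition 1, for non-uniform densities with a square-integrable second derivative. Theorem 3 gives the necessary and sufficient condition. When it fails and the $L^2$ modulus of the kernel is regularly varying, Theorem 4 gives the exact rate and the limit law. Theorem 5 treats kernels of finite variation. If such a kernel has a jump, the relative excess ISE of LSCV has order $n^{-2/15}$, whereas that of DPI is $O_p(n^{-1/5})$ for smooth densities. Thus the usual argument in favour of LSCV fails for these kernels. Theorem 6 shows that even first-order optimality can fail for a kernel that is only continuous. Appendix C lists the changes needed for the real line.

We use the central limit theorem of [Hall (1984)] and the argmin method of [Kim and Pollard (1990)]. The closest phenomenon known to us is in [Maillard (2021)], where the cross-validation criterion of Fourier series estimators is locally approximated by a convex function plus a time-changed Brownian motion.

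## 2 Properties of kernel density estimation

Let $\Theta_1,\dots,\Theta_n$ be a random sample from a density $f$ on $[-\pi,\pi)$. Put $\varphi_j:=\mathrm E e^{ij\Theta_1}$ and $R(g):=\int g^2$. Throughout the paper we assume:

**(F)** $f$ is not uniform, and $\sum_j j^4|\varphi_j|^2<\infty$.

In particular $f$ is bounded and continuous. Positive constants $c,C$ may depend on $f$ and on the kernel.

The kernel is proportional to $L(\kappa\{1-\cos\theta\})$. Put $h:=\kappa^{-1/2}$, $k(z):=L(z^2/2)$, $s(\theta):=2\sin(\theta/2)$ and $v(s):=(1-s^2/4)^{-1/2}$. The estimator is $\hat f_h(\theta):=n^{-1}\sum_iK_h(\theta-\Theta_i)$, where
$$K_h(\theta):=\frac{k(s(\theta)/h)}{hN_h},\qquad N_h:=\int_{|z|<2/h}k(z)v(hz)\,dz .$$
We fix any $\kappa_0=h_0^{-2}>0$ with $N_{h_0}>0$. All minimizations are over the whole half-line $\kappa\ge\kappa_0$.

**Definition 1. (Admissible kernel)** The kernel is admissible if $k$ is a Borel probability density on $\mathbb R$ such that

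(a) $k(z)\le Ce^{-c|z|}$;

(b) for some $a\in(0,1]$ and all $\delta\in(0,1]$, $\ \int\sup_{|t|\le\delta}|k(e^tz)-k(z)|\,dz\le C\delta^a$.

Given (a), condition (b) holds for every Hölder continuous $k$. It holds with $a=1$ if $k$ has *finite variation*, by which we mean $\int(1+|z|)\,|dk(z)|<\infty$. This includes every nonincreasing $L$ that satisfies (a).

**Definition 2. (Regular and rough kernels)** An admissible kernel is regular if the distributional derivative $\dot k:=-(zk(z))'$ belongs to $L^2(\mathbb R)$. Otherwise it is rough. Its modulus is
$$\omega(\delta):=\|k_\delta-k\|_2,\qquad k_t(z):=e^{-t}k(e^{-t}z).$$

**Lemma 1.** The modulus is continuous, and $c\delta\le\omega(\delta)\le C\delta^{a/2}$ on $(0,2]$. For a regular kernel, $(k_t-k)/t\to\dot k\neq0$ in $L^2$ as $t\to0$. For a rough kernel, $\omega(\delta)/\delta\to\infty$ as $\delta\to0$.

*Proof.* Dilations act continuously on $L^2$. The lower bound follows from $\|k_\delta\|_2=e^{-\delta/2}\|k\|_2$. The upper bound follows from (b) and the boundedness of $k$. If $\dot k\in L^2$, then $k_t-k=\int_0^t(\dot k)_\tau\,d\tau$, which gives the derivative. If $\liminf\omega(\delta)/\delta<\infty$, a sequence of difference quotients converges weakly in $L^2$. Its limit as a distribution is $\dot k$, so the kernel is regular. □

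Let $\mathrm{ISE}(h):=R(\hat f_h-f)$ and $M(h):=\mathrm E\,\mathrm{ISE}(h)$. Let $\kappa_n=h_n^{-2}$ be a minimizer of $M$. With $\sigma^2:=\int z^2k(z)\,dz$, put
$$\mathrm{AMISE}(h):=\frac{\sigma^4R(f'')h^4}4+\frac{R(k)}{nh},\qquad \kappa_*:=\Big\{\frac{\sigma^4R(f'')n}{R(k)}\Big\}^{2/5},\qquad m(h):=h^4+\frac1{nh}.$$

**Theorem 1.** Assume that the kernel is admissible. For large $n$, $cm\le M\le Cm$ on $(0,h_0]$. For every $\eta_n\to0$, $M/\mathrm{AMISE}\to1$ uniformly on $(0,\eta_n]$. Hence $\kappa_n/\kappa_*\to1$. If also $R(f''')<\infty$, then $\kappa_n/\kappa_*=1+O(n^{-2/5})$.

The proof is in Appendix A. When $R(f''')<\infty$, we may therefore replace $\kappa_n$ by $\kappa_*$ in all the limit theorems below.

## 3 Bandwidth selectors

### 3.1 Least squares cross-validation

The leave-one-out criterion is
$$\mathrm{CV}(h):=\frac{R(K_h)}n+\frac1{n(n-1)}\sum_{i\ne j}\gamma_h(\Theta_i-\Theta_j),\qquad \gamma_h:=(1-n^{-1})K_h*K_h-2K_h .$$
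It may be discontinuous. We let $\hat\kappa_{\rm CV}=\hat h^{-2}$ be any measurable choice with $\mathrm{CV}(\hat h)\le\inf\mathrm{CV}+n^{-2}$. The probability space is taken complete, so that the suprema below are measurable.

Put $\nu(g):=n^{-1}\sum_ig(\Theta_i)-\int gf$. For an even function $g$, define the degenerate U-statistic
$$U(g):=\frac1{n(n-1)}\sum_{i\neq j}g^\circ(\Theta_i,\Theta_j),$$
where $g^\circ(x,y):=g(x-y)-g*f(x)-g*f(y)+\int(g*f)f$. The Hoeffding decomposition gives
$$\overline{\mathrm{CV}}(h):=\mathrm{CV}(h)+R(f)+2(1+n^{-1})\nu(f)=M(h)+\ell(h)+U(\gamma_h),\tag{3.1}$$
$$\mathrm{ISE}(h)=M(h)+\ell_0(h)+(1-n^{-1})U(K_h*K_h),\tag{3.2}$$
where
$$\ell(h):=2(1-n^{-1})\nu(K_h*K_h*f-f)-4\nu(K_h*f-f),$$
$$\ell_0(h):=\ell(h)+2\nu(K_h*f-f)-2n^{-1}\nu(f).$$
The augmentation in (3.1), an idea of [Scott and Terrell (1987)], does not depend on $h$.

**Theorem 2.** Assume that the kernel is admissible. Uniformly in $n^{-3}\le h\le h_0$, each of
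$$U(K_h),\quad U(K_h*K_h),\quad \nu(K_h*f-f),\quad \nu(K_h*K_h*f-f)$$
is $o_p(m(h))$. Moreover $\hat h/h_n\xrightarrow p1$. The same holds for any $n^{-2}$-minimizer of ISE, and $\inf\mathrm{ISE}/M(h_n)\xrightarrow p1$.

*Proof.* Cover the range by the $O(\log n)$ blocks $[\eta/e,\eta]$, $\eta=h_0e^{-i}$. On each block $m(h)\asymp m(\eta)$. By Lemma B.2(i), the expected supremum of either U-statistic over a block is at most $Cn^{-1/20}m(\eta)$. Summing over the blocks proves the claim for these two terms.

Put $x_j:=\min(1,|j|\eta)$. By (A.1), the Fourier multipliers in the two linear terms are at most $Cx_j^2$ on the block. The empirical coefficients satisfy $\mathrm E|\hat\varphi_j-\varphi_j|\le n^{-1/2}$. The expected supremum is thus at most $Cn^{-1/2}\sum_jx_j^2|\varphi_j|$, and
$$\sum_jx_j^2|\varphi_j|\le\Big(\sum_jj^4|\varphi_j|^2x_j^{1/2}\Big)^{1/2}\Big(\sum_{j\ne0}j^{-4}x_j^{7/2}\Big)^{1/2}\le\epsilon(\eta)\eta^{3/2}.$$
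Here $\epsilon$ is bounded and $\epsilon(0+)=0$. With $y:=n^{1/2}\eta^{5/2}$ we have $n^{-1/2}\eta^{3/2}/m(\eta)=1/(y+y^{-1})$. The sum of $\epsilon(\eta)/(y+y^{-1})$ over the blocks tends to zero. This proves the first assertion, so $\overline{\mathrm{CV}}/M\to1$ and $\mathrm{ISE}/M\to1$ uniformly on this range, in probability.

With probability $1-O(n^{-1/2})$, all observations are at least $n^{-5/2}$ apart. For $h<n^{-3}$ we then have $K_h(\Theta_i-\Theta_j)\le Ch^{-1}e^{-c\sqrt n}$, so $\mathrm{CV}(h)\ge cn^2$. Also $\mathrm{ISE}(h)\ge cn^2$, because $R(\hat f_h)\ge R(K_h)/n$. The remaining assertions now follow from Theorem 1. □

### 3.2 Direct plug-in rule

The DPI selector $\hat\kappa_{\rm PI}$ replaces $R(f'')$ in $\kappa_*$ by an estimator $\hat\psi_4$ built from a separate smooth kernel. Hence $\hat\kappa_{\rm PI}/\kappa_*=\{\hat\psi_4/R(f'')\}^{2/5}$ does not depend on $k$. Theorem 5 of [Tsuruta and Sagae (2017)] states that this ratio is $1+O_p(n^{-5/14})$. It assumes a density with six derivatives, a suitable second-order pilot kernel, and the optimal pilot parameter. Under those conditions, Theorem 1 gives
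$$\hat\kappa_{\rm PI}/\kappa_n-1=O_p(n^{-5/14})\tag{3.3}$$
for every admissible kernel. We use (3.3) only for comparison.

## 4 Theoretical properties of the selectors

Let $B_H$ be two-sided fractional Brownian motion, with $B_H(0)=0$ and $\mathrm{Var}\{B_H(u)-B_H(u')\}=|u-u'|^{2H}$, $0<H\le1$. Put
$$T_H:=\operatorname*{arg\,min}_{u\in\mathbb R}\{u^2+B_H(u)\},\qquad A:=\frac{32R(f)}{25R(k)^2}.$$
The minimizer exists because $B_H(u)=o(u^2)$ at infinity. It is almost surely unique by Lemma 2.6 of [Kim and Pollard (1990)], since all increments have positive variance. Its law is symmetric and nondegenerate. The variable $T_{1/2}$ has the distribution of [Chernoff (1964)], and $2T_1$ is standard normal.

**Theorem 3.** Assume (F) and that the kernel is admissible. Then $\hat\kappa_{\rm CV}/\kappa_n-1=O_p(n^{-1/10})$ if and only if the kernel is regular. In that case
$$\kappa_n^{1/4}(\hat\kappa_{\rm CV}/\kappa_n-1)\xrightarrow d N\big(0,\ A\,R(\dot k-k*\dot k)\big),$$
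and the variance is positive.

**Theorem 4.** Assume (F) and that the kernel is admissible.

(i) It always holds that $\hat\kappa_{\rm CV}/\kappa_n-1=O_p(n^{-1/(20-5a)})$.

(ii) Suppose that the kernel is rough and that $\omega$ is regularly varying at zero with index $H$, so that $a/2\le H\le1$. Let $\delta_n\to0$ satisfy $\delta_n^2\sim\kappa_n^{-1/4}\omega(\delta_n)$. Then
$$\delta_n^{-1}(\hat\kappa_{\rm CV}/\kappa_n-1)\xrightarrow d2A^{1/(4-2H)}\,T_H .$$

For a selector $\tilde\kappa$, write $\mathcal E(\tilde\kappa):=\mathrm{ISE}(\tilde\kappa^{-1/2})/\inf\mathrm{ISE}-1$ for its relative excess loss.

**Theorem 5.** Assume (F) and that the kernel is admissible and of finite variation. Put $J:=\sum_{z\in\mathbb R}|z|\{k(z+)-k(z-)\}^2$.

(i) We have
$$\kappa_n^{1/6}(\hat\kappa_{\rm CV}/\kappa_n-1)\xrightarrow d2(AJ)^{1/3}T_{1/2},\qquad \kappa_n^{1/3}\mathcal E(\hat\kappa_{\rm CV})\xrightarrow d2(AJ)^{2/3}T_{1/2}^2 .$$
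If $k$ has a jump, the exact orders are therefore $n^{-1/15}$ and $n^{-2/15}$.

(ii) Every selector with $\tilde\kappa/\kappa_n-1=O_p(n^{-1/10})$ has $\mathcal E(\tilde\kappa)=O_p(n^{-1/5})$. This applies to DPI whenever (3.3) holds. LSCV has $\mathcal E(\hat\kappa_{\rm CV})=O_p(n^{-1/5})$ if and only if the kernel is regular.

Let $\mathcal K$ be the set of even continuous probability densities supported in $[-1,1]$. It is complete under the supremum norm.

**Theorem 6.** Assume (F), and let $\kappa_0=1$. There is a dense $G_\delta$ subset of $\mathcal K$, which may depend on $f$, with the following property. For each $k$ in it, there are $c>0$ and a subsequence of sample sizes along which
$$P\big(\hat\kappa_{\rm CV}\ge n^{1/2},\ \ \mathrm{ISE}(\hat h)\ge cn^{-3/4}\big)\to1,$$
although $\inf\mathrm{ISE}=O_p(n^{-4/5})$.

The proofs rest on the following central limit theorem.

**Lemma 2 ([Hall (1984)]).** Let $F_n$ be symmetric, with $\mathrm E[F_n(\Theta_1,\Theta_2)\mid\Theta_1]=0$ and $0<\mathrm EF_n^2<\infty$. Put $G_n(x,y):=\mathrm E[F_n(\Theta_1,x)F_n(\Theta_1,y)]$. If $(\mathrm EG_n^2+n^{-1}\mathrm EF_n^4)/(\mathrm EF_n^2)^2\to0$, then $\sum_{i<j}F_n(\Theta_i,\Theta_j)$ is asymptotically normal with mean zero and variance $n^2\mathrm EF_n^2/2$.

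**Lemma 3.** Let $g_n$ be even, with $R(g_n)\to\tau$, $\|g_n\|_1\to0$, $\|g_n\|_\infty^2=o(n)$, and $\int_{|\theta|>\epsilon}g_n^2\to0$ for every $\epsilon>0$. Then $nU(g_n)\xrightarrow dN(0,2\tau R(f))$.

*Proof.* Take $F_n=g_n^\circ$. Since $f$ is bounded and continuous,
$$\mathrm EF_n^2=\iint g_n^2(\theta)f(x)f(x+\theta)\,dx\,d\theta+O(\|g_n\|_1^2)\to\tau R(f).$$
This settles the case $\tau=0$. Next, $\mathrm EF_n^4\le C\|g_n\|_\infty^2=o(n)$. The operator on $L^2(f)$ with kernel $F_n$ is a compression of the operator with kernel $g_n(x-y)$. Its norm is therefore at most $\|f\|_\infty\|g_n\|_1$. Hence $\mathrm EG_n^2\le C\|g_n\|_1^2\,\mathrm EF_n^2\to0$, and Lemma 2 applies. □

We now localize. By Theorem 2 we may restrict attention to $h=h_ne^t$, $|t|\le1$. We write $K_{[t]}$ and $\gamma_{[t]}$ for the corresponding kernels, and $\hat t:=\log(\hat h/h_n)$.

Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to one on $[-1/2,1/2]$ and supported in $(-1,1)$. Multiply $K_h$ by $\chi(s(\theta))$ and renormalize. By (a), this changes CV, ISE and $M$ by $o(n^{-3})$, uniformly in the sample and in $|t|\le1$. We use this *truncated kernel*, with unchanged notation, until the end of the proof of Theorem 5.

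For a sequence $\delta_n\to0$ and $|u|\le1/\delta_n$, put $w_n:=\delta_n^2h_n^{-1/2}$ and
$$Q_n(u):=\frac{nh_n}{\delta_n^2}\{\mathrm{CV}(h_ne^{\delta_nu})-\mathrm{CV}(h_n)\},\qquad W_n(u):=\frac{nh_n^{1/2}}{w_n}U(\gamma_{[\delta_nu]}-\gamma_{[0]}).$$

**Proposition 1.** Suppose that, for some $b>0$,
$$\omega(\delta_nu)\le Cw_nu^b,\qquad0<u\le1.\tag{4.1}$$
Then the following hold. They also hold along any subsequence on which the hypotheses are satisfied.

(i) $\hat t=O_p(\delta_n)$. On compact sets, $W_n$ is asymptotically equicontinuous and, uniformly,
$$Q_n(u)=\tfrac52R(k)u^2+W_n(u)+o_p(1).$$

(ii) Suppose that $w_n/\delta_n\to\infty$. Suppose also that $\rho(u,u'):=\lim\omega(\delta_n|u-u'|)/w_n$ exists for $u,u'$ in a finite set containing zero. On that set, $W_n$ converges in law to a centred Gaussian vector $W$ with $W(0)=0$ and
$$\mathrm{Var}\{W(u)-W(u')\}=8R(f)\rho(u,u')^2 .$$

(iii) Suppose that the kernel is regular and $\delta_n=h_n^{1/2}$. Then the finite-dimensional distributions of $W_n$ converge to those of $u\mapsto u\xi$, where $\xi\sim N(0,8R(f)R(\dot k-k*\dot k))$.

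*Proof.* Lemma 1 and (4.1) give $w_n\ge c\delta_n$. Hence both $\delta_n$ and $w_n$ are at least $cn^{-1/10}$.

(i) By (A.7) and Young's inequality, Lemma B.2(ii) applies to $K_{[t]}$ and to $K_{[t]}*K_{[t]}$. It gives the equicontinuity and
$$\mathrm E\sup_{|u|\le r}|W_n(u)|\le Cr,\qquad 1\le r\le1/\delta_n .$$
The expansion of $Q_n$ follows from (3.1), (A.3) and (A.4). The same formulas give, on the whole range,
$$Q_n(u)\ge cu^2-O_p(1)|u|-|W_n(u)|,$$
where the $O_p(1)$ term does not depend on $u$.

With probability tending to one, $\hat u:=\hat t/\delta_n$ satisfies $Q_n(\hat u)\le\inf Q_n+C/n\le C/n$. Work on an event where the $O_p(1)$ term is bounded by a fixed constant. For large $i$, the inequality $2^i<|\hat u|\le2^{i+1}$ then forces $\sup_{|u|\le2^{i+1}}|W_n(u)|\ge c4^i/2$. This has probability at most $C2^{-i}$. Summing over $i$ shows that $\hat u=O_p(1)$.

For (ii) and (iii), observe that a linear combination of values of $W_n$ equals $nU(g_n)$, where $g_n$ is the same combination of the functions $h_n^{1/2}(\gamma_{[\delta_nu]}-\gamma_{[0]})/w_n$. We have $R(g_n)=O(1)$ and $\|g_n\|_\infty=O(n^{1/5})$. By (a), the part of $g_n$ outside $|\theta|\le h_n^{1/2}$ tends to zero in $L^1$ and $L^2$. The Cauchy–Schwarz inequality then gives $\|g_n\|_1\to0$. By Lemma 3, polarization and the Cramér–Wold device, it remains to find the limit of
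$$h_n^{1/2}\|\gamma_{[\delta_nu]}-\gamma_{[\delta_nu']}\|_2/w_n .\tag{4.2}$$
Put $\Delta:=K_{[\delta_nu]}-K_{[\delta_nu']}$ and $\Sigma:=K_{[\delta_nu]}+K_{[\delta_nu']}$. Then
$$\gamma_{[\delta_nu]}-\gamma_{[\delta_nu']}=(1-n^{-1})\Delta*\Sigma-2\Delta .$$
By Lemma A.2, $h_n\Sigma(h_n\,\cdot)\to2k$ in $L^1(\mathbb R)$.

(ii) By (A.8), $h_n^{1/2}\|\Delta\|_2/w_n\to\rho(u,u')$. We apply Parseval's identity to $h_nR(\Delta*\Sigma)$. Fix $r>1$. By (A.5), the frequencies $|j|\le r/h_n$ contribute at most $Cr^3\delta_n^2=o(w_n^2)$.

At the other frequencies, the multipliers of $\Sigma$ are at most $2\sup_{|y|>r}|\hat k(y)|+o(1)$ in modulus, where $\hat k$ is the Fourier transform of $k$. This supremum tends to zero as $r\to\infty$, by the Riemann–Lebesgue lemma. Thus $h_n^{1/2}\|\Delta*\Sigma\|_2=o(w_n)$, and (4.2) tends to $2\rho(u,u')$.

(iii) Here $w_n=\delta_n$. By Lemmas 1 and A.2, $h_n\Delta(h_n\,\cdot)/\delta_n\to(u-u')\dot k$ in $L^2(\mathbb R)$. The truncated kernels vanish outside $|\theta|<\pi/3$, so their circular convolution is the ordinary one. Hence (4.2) tends to $2|u-u'|\,\|\dot k-k*\dot k\|_2$. □

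We combine Proposition 1 with the argmin theorem ([van der Vaart and Wellner (1996)], Theorem 3.2.2). Suppose that $Q_n$ converges weakly, in the uniform norm on each compact set, to a continuous process with an almost surely unique minimizer. The theorem states that any tight sequence of $o_p(1)$-minimizers then converges in law to that minimizer. Note also that $\hat\kappa_{\rm CV}/\kappa_n-1=e^{-2\hat t}-1=-2\hat t\{1+o_p(1)\}$.

*Proof of Theorem 3.* Let the kernel be regular. Then (4.1) holds with $\delta_n=h_n^{1/2}=\kappa_n^{-1/4}$ and $b=1$. By parts (i) and (iii) of Proposition 1,
$$\hat t/\delta_n\xrightarrow d-\xi/\{5R(k)\}.$$
This gives the stated normal law. Its variance is positive because $\dot k\ne0$ and $|\hat k(y)|<1$ for $y\ne0$.

Now let the kernel be rough. Its modulus may be irregular, so we select good scales, as in the construction of Pólya peaks. Put $b:=a/4$. The function $\omega(\delta)/\delta^b$ is continuous and positive, and tends to zero at zero. Let $d_i$ maximize it on $(0,1/i]$. Then
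$$\omega(d_iu)\le\omega(d_i)u^b,\qquad 0<u\le1.$$
We have $d_i^2/\omega(d_i)\to0$, and $n^{1/5}h_n$ has a positive limit. We can therefore choose $n_i\to\infty$ with $h_{n_i}^{1/2}\sim d_i^2/\omega(d_i)$. Pass to a strictly increasing subsequence and set $\delta_{n_i}:=d_i$. Along it, $w_n\sim\omega(\delta_n)$, condition (4.1) holds, and
$$\delta_n/h_n^{1/2}=w_n/\delta_n\to\infty\tag{4.3}$$
by Lemma 1. Proposition 1(ii), applied to the set $\{0,1\}$, gives $Q_n(1)\xrightarrow dN(\frac52R(k),8R(f))$.

Suppose that $\hat t=o_p(\delta_n)$ along this subsequence. Equicontinuity would give $Q_n(\hat u)=o_p(1)$. Since $\hat u$ nearly minimizes $Q_n$, we would have $P(Q_n(1)<-1)\to0$, which contradicts the normal limit. So $\hat t$ is not $o_p(\delta_n)$ along the subsequence. By (4.3), it is not $O_p(n^{-1/10})$. □

*Proof of Theorem 4.* For (i), take $\delta_n=h_n^{1/(4-a)}$, so that $w_n=\delta_n^{a/2}$. Lemma 1 gives (4.1) with $b=a/2$, and Proposition 1(i) applies.

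For (ii), we have $w_n\sim\omega(\delta_n)$. Potter's bound for regularly varying functions gives (4.1) with $b=H/2$. Roughness gives $w_n/\delta_n\to\infty$, and $\rho(u,u')=|u-u'|^H$. Hence $Q_n$ converges weakly to
$$\tfrac52R(k)u^2+\{8R(f)\}^{1/2}B_H(u).$$
The squared ratio of the second coefficient to the first is $A$. By self-similarity, the minimizer has the law of $A^{1/(4-2H)}T_H$. The symmetry of $T_H$ completes the proof. □

*Proof of Theorem 5.* Put $\psi(x):=e^{x/2}k(e^x)$. For any admissible kernel, a change of variables gives
$$\omega(\delta)=\sqrt2\,\|\psi(\cdot-\delta)-\psi\|_2+O(\delta).\tag{4.4}$$
Here $\psi$ has bounded variation. As in Wiener's theorem on jumps, dominated convergence yields
$$\delta^{-1}\|\psi(\cdot-\delta)-\psi\|_2^2=\iint\Big(1-\frac{|x-y|}\delta\Big)_+d\psi(x)\,d\psi(y)\to\frac J2 .$$
Thus $\omega(\delta)^2/\delta\to J$. Take $\delta_n=h_n^{1/3}$, so that $w_n=\delta_n^{1/2}$. Proposition 1 applies with $b=1/2$ and $\rho(u,u')^2=J|u-u'|$. It gives
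$$\hat t/h_n^{1/3}\xrightarrow d(AJ)^{1/3}T_{1/2},\tag{4.5}$$
also when $J=0$. This is the first limit in (i).

We turn to the loss. Since $a=1$, (A.7) gives
$$\|K_{[t]}*K_{[t]}-K_{[t']}*K_{[t']}\|_2\le\|K_{[t]}-K_{[t']}\|_1\|K_{[t]}+K_{[t']}\|_2\le Ch_n^{-1/2}|t-t'| .$$
So the U-statistic in (3.2) has Lipschitz increments in mean square, even for a rough kernel. Let $h_n^{1/2}\le\delta_n\to0$ and $\tilde t=O_p(\delta_n)$. Apply Lemma B.2(ii) with $b=1$ and with $\delta_n$ in place of $w_n$. Together with (A.3) and (A.4), it gives
$$nh_n\{\mathrm{ISE}(h_ne^{\tilde t})-\mathrm{ISE}(h_n)\}=\tfrac52R(k)\tilde t^{\,2}+o_p(\delta_n^2)+O_p(h_n^{1/2}\delta_n).$$
The tightness argument of Proposition 1(i), with $\delta_n=h_n^{1/2}$, shows that an $n^{-2}$-minimizer of ISE has $t=O_p(h_n^{1/2})$. Hence $\mathrm{ISE}(h_n)-\inf\mathrm{ISE}=O_p(n^{-1})$. Theorems 1 and 2 give $nh_n\inf\mathrm{ISE}\xrightarrow p\frac54R(k)$. Therefore
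$$\mathcal E(\kappa_ne^{-2\tilde t})=2\tilde t^{\,2}+o_p(\delta_n^2)+O_p(h_n^{1/2}\delta_n).\tag{4.6}$$

Together with (4.5), this gives the second limit in (i). With $\delta_n=h_n^{1/2}$ it gives the first claim of (ii), which covers LSCV for regular kernels by Theorem 3. For a rough kernel, use the subsequence in the proof of Theorem 3. Along it, $\hat t$ is $O_p(\delta_n)$ but not $o_p(\delta_n)$. By (4.3) and (4.6), $\mathcal E(\hat\kappa_{\rm CV})$ is not $O_p(h_n)$. □

*Proof of Theorem 6.* For $k\in\mathcal K$, let $\Omega_n(k)$ be the event
$$\inf_{n^{-1}\le h\le n^{-1/4}}\mathrm{CV}(h)+n^{-2}<\inf_{n^{-1/4}\le h\le1}\mathrm{CV}(h).\tag{4.7}$$
For a fixed sample, both infima are continuous in $k$. By Fatou's lemma, the set
$$O_i:=\{k\in\mathcal K:\ P(\Omega_n(k))>1-1/i\text{ for some }n\ge i\}$$
is open. We show that it is dense.

Lipschitz elements are dense in $\mathcal K$ and are admissible. Fix one, $k$, with kernel $K_h$, and fix $\epsilon\in(0,1)$. Define
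$$\mathrm{CV}^*(h):=\mathrm{CV}(h)+\frac{\epsilon^2R(K_h)}{2n}-\frac{2\epsilon}{n(n-1)}\sum_{j\ne l}K_h(\Theta_j-\Theta_l).$$
By Theorem 2, uniformly on $[n^{-1},1]$ and up to a term free of $h$, this equals
$$M(h)\{1+o_p(1)\}+\frac{\epsilon^2R(K_h)}{2n}+2\epsilon\int(f-K_h*f)f .$$
By (A.1), the last integral lies between $ch^2$ and $Ch^2$. With probability tending to one, the display is therefore at least $c\epsilon n^{-1/2}$ for all $h\ge n^{-1/4}$, and at most $Cn^{-2/3}$ at $h=n^{-1/3}$. Fix $n\ge i$ such that $\mathrm{CV}^*$ satisfies (4.7) with probability greater than $1-1/i$.

Let $k^x\in\mathcal K$ be proportional to $k(z)\{1+\epsilon\cos(xz^2)\}$, and let $\mathrm{CV}^x$ be its criterion. Keep the sample fixed and let $x\to\infty$. Almost surely, no difference $y_{jl}:=\Theta_j-\Theta_l$ equals $0$ or $\pi$ modulo $2\pi$. The phases $s^2(\theta)$, $s^2(y_{jl}-\theta)$, and their sum and difference are then nonconstant analytic functions of $\theta$.

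By the Riemann–Lebesgue lemma, the oscillating factor disappears in the limit from the normalizing constant and from the convolutions at the points $y_{jl}$. It multiplies $R(K_h)$ by $1+\epsilon^2/2$. These limits are uniform in $h\in[n^{-1},1]$, because the amplitudes range over a compact subset of $L^1$. Thus
$$\mathrm{CV}^x(h)=\mathrm{CV}^*(h)+\frac{2\epsilon}{n(n-1)}\sum_{j\ne l}K_h(y_{jl})\big[1-\cos\{x\kappa s^2(y_{jl})\}\big]+o(1).$$
The middle term is non-negative. By almost periodicity, the set of real $r$ for which all $\cos\{rs^2(y_{jl})\}$ are within a given distance of one has bounded gaps. The corresponding values $\kappa=r/x$ become dense as $x\to\infty$. Since $\mathrm{CV}^*$ is continuous, both infima of $\mathrm{CV}^x$ in (4.7) converge almost surely to those of $\mathrm{CV}^*$.

Hence $k^x\in O_i$ for large $x$, while $\limsup_x\|k^x-k\|_\infty\le\epsilon\|k\|_\infty$. So $O_i$ is dense, and $\bigcap_iO_i$ is a dense $G_\delta$ set by Baire's theorem.

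For $k$ in this set, $P(\hat h\le n^{-1/4})\to1$ along a subsequence. It remains to bound the loss. The bounds (A.1) use only condition (a). For $h\le n^{-1/4}$ they give $\|K_h*f-f\|_2\le Cn^{-1/2}$. They also show that the multipliers of $K_h$ exceed $1/2$ for $|j|\le q:=\lfloor cn^{1/4}\rfloor$. With $g_q(\theta):=\sum_{|j|\le q}e^{ij\theta}$, Lemma B.1 gives
$$\sum_{|j|\le q}|\hat\varphi_j-\varphi_j|^2\ge\frac1n\sum_{|j|\le q}(1-|\varphi_j|)^2+(1-n^{-1})U(g_q)\ge\frac qn-O_p\Big(\frac{\sqrt q}n\Big).$$
Therefore $\inf_{h\le n^{-1/4}}\mathrm{ISE}(h)\ge cn^{-3/4}$ with probability tending to one. On the other hand, $M(n^{-1/5})=O(n^{-4/5})$. □

## 5 Examples

The table lists the exact order of $\hat\kappa_{\rm CV}/\kappa_n-1$ under (F), and its limit law up to scale.

| Kernel | Order | Limit law |
|---|---|---|
| von Mises, $L(r)\propto e^{-r}$ | $n^{-1/10}$ | normal |
| $L(r)\propto(1-r)_+^\alpha$, $\alpha>1/2$ (Epanechnikov: $\alpha=1$) | $n^{-1/10}$ | normal |
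| $L(r)\propto(1-r)_+^{1/2}$ | $n^{-1/10}(\log n)^{1/2}$ | normal |
| $L(r)\propto(1-r)_+^\alpha$, $0<\alpha<1/2$ | $n^{-1/(15-10\alpha)}$ | $T_{\alpha+1/2}$ |
| rectangular | $n^{-1/15}$ | Chernoff |
| the kernel (5.1), $0<a<1$ | $n^{-1/(20-5a)}$ | $T_{a/2}$ |

The kernels in the first two rows are regular. For the rectangular kernel $k=\frac12 1_{[-1,1]}$, we have $R(k)=J=1/2$, and Theorem 5 gives
$$\kappa_n^{1/6}(\hat\kappa_{\rm CV}/\kappa_n-1)\xrightarrow d8\{R(f)/25\}^{1/3}\,T_{1/2}.$$

In the third and fourth rows, $\psi(x)=(x_0-x)_+^\alpha\psi_0(x)$, where $\psi_0$ is smooth near $x_0$ and $\psi_0(x_0)>0$. Away from $x_0$, $\psi'$ is square-integrable. For $\alpha<1/2$, the substitution $x_0-x=\delta y$ gives
$$\|\psi(\cdot-\delta)-\psi\|_2^2\sim\psi_0(x_0)^2\delta^{2\alpha+1}\int\{(y+1)_+^\alpha-y_+^\alpha\}^2dy .$$
For $\alpha=1/2$ the integrand behaves as $1/(4y)$, and the right side becomes $\frac14\psi_0(x_0)^2\delta^2\log(1/\delta)$. These two rows now follow from (4.4) and Theorem 4(ii).

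For the last row, put $\beta:=1/a-1$ and take
$$k(z)\propto\big\{2+\sin\big(|\log|z||^{-\beta}\big)\big\}1_{\{0<|z|<1\}}.\tag{5.1}$$
The oscillation of $\sin(|x|^{-\beta})$ within distance $\delta$ of $x$ is at most $C\min(1,\delta|x|^{-\beta-1})$. This gives (b) with exponent $a$. In (4.4), substitute $|x|=\delta^ay$. The difference of the two phases tends to $\beta y^{-\beta-1}$, and their sum oscillates increasingly fast. The Riemann–Lebesgue lemma and the preceding bound give
$$\omega(\delta)^2\sim c\,\delta^a\int_0^\infty\{1-\cos(\beta y^{-\beta-1})\}\,dy .$$
So Theorem 4(ii) applies with $H=a/2$. Together with the rectangular kernel, this shows that Theorem 4(i) is sharp for every $a\in(0,1]$.

**Corollary 1.** Assume (F). There is an admissible kernel for which $n^\zeta(\hat\kappa_{\rm CV}/\kappa_n-1)$ has a nondegenerate limit law if and only if $1/20<\zeta\le1/10$.

*Proof.* The table contains every such $\zeta$. Theorem 4(i) excludes $\zeta\le1/20$. If $\zeta>1/10$, the error is $o_p(n^{-1/10})$. The kernel is then regular by Theorem 3, and the normal limit in that theorem gives a contradiction. □

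## 6 Conclusion

Under (F), the rate $n^{-1/10}$ of LSCV holds for an admissible kernel exactly when $(zk)'$ is square-integrable. This covers the von Mises and Epanechnikov kernels, with only two derivatives of the density. For rough kernels of finite variation, the term $K_h(\Theta_i-\Theta_j)$ makes the criterion fluctuate more than the loss that it estimates. A plug-in rule does not evaluate this term, and keeps its rate.

For a rough kernel whose modulus is not regularly varying, we have given an upper bound and disproved the rate $n^{-1/10}$, but we have not given a limit law. The uniform density and kernels taking negative values are not covered. All results are asymptotic, and we have not studied the sample sizes at which the differences become visible.

## References

[Chacón et al. (2026)] Chacón, J. E., García-Portugués, E. and Meilán-Vila, A. (2026). Blessing of dimensionality in cross-validated bandwidth selection on the sphere. Preprint.

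[Chernoff (1964)] Chernoff, H. (1964). Estimation of the mode. *Annals of the Institute of Statistical Mathematics* 16, 31–41.

[Giné et al. (2000)] Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 13–38. Birkhäuser.

[Hall (1984)] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis* 14, 1–16.

[Hall and Marron (1987a)] Hall, P. and Marron, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probability Theory and Related Fields* 74, 567–581.

[Hall and Marron (1987b)] Hall, P. and Marron, J. S. (1987). On the amount of noise inherent in bandwidth selection for a kernel density estimator. *Annals of Statistics* 15, 163–181.

[Hall et al. (1987)] Hall, P., Watson, G. S. and Cabrera, J. (1987). Kernel density estimation with spherical data. *Biometrika* 74, 751–762.

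[Houdré and Reynaud-Bouret (2003)] Houdré, C. and Reynaud-Bouret, P. (2003). Exponential inequalities, with constants, for U-statistics of order two. *Stochastic Inequalities and Applications*, 55–69. Birkhäuser.

[Kim and Pollard (1990)] Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* 18, 191–219.

[Maillard (2021)] Maillard, G. (2021). Local asymptotics of cross-validation in least-squares density estimation. Preprint.

[Nolan and Pollard (1987)] Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. *Annals of Statistics* 15, 780–799.

[Scott and Terrell (1987)] Scott, D. W. and Terrell, G. R. (1987). Biased and unbiased cross-validation in density estimation. *Journal of the American Statistical Association* 82, 1131–1146.

[Stone (1984)] Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Annals of Statistics* 12, 1285–1297.

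[Tenreiro (2022)] Tenreiro, C. (2022). Kernel density estimation for circular data: a Fourier series-based plug-in approach for bandwidth selection. *Journal of Nonparametric Statistics* 34, 377–406.

[Tsuruta (2026)] Tsuruta, Y. (2026). Wrapped flat-top kernel density estimation with circular data. arXiv:2603.01402.

[Tsuruta and Sagae (2017)] Tsuruta, Y. and Sagae, M. (2017). Theoretical properties of bandwidth selectors for kernel density estimation on the circle. Discussion Paper No. 34, Kanazawa University.

[van der Vaart and Wellner (1996)] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[van Es (1992)] van Es, B. (1992). Asymptotics for least squares cross-validation bandwidths in nonsmooth cases. *Annals of Statistics* 20, 1647–1657.

## Appendix A

We first prove Theorem 1, except for its last assertion. Put $\lambda_j(h):=\int K_h(\theta)\cos(j\theta)\,d\theta$.

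Substitute $z=s(\theta)/h$. By (a) and the integrability of $v$, the region $|s|>1$ is exponentially small in $1/h$. Hence $N_h$ is bounded above and below on $(0,h_0]$, and $K_h\le C/h$ and $\int\theta^2K_h\le Ch^2$. As $h\to0$,
$$N_h\to1,\qquad hR(K_h)\to R(k),\qquad h^{-2}(1-\lambda_j)\to\sigma^2j^2/2 .$$
For $j\ne0$ and $h\le h_0$ we also have
$$ch^2\le1-\lambda_j(h)\le C\min\{1,(jh)^2\},\qquad c/h\le R(K_h)\le C/h .\tag{A.1}$$
For the first lower bound, the set $\{1-\cos j\theta<\epsilon^2h^2\}$ has measure $O(\epsilon h)$. It therefore carries at most half the mass of $K_h$ when $\epsilon$ is small. For the second, half the mass of $K_h$ lies in $|\theta|\le Ch$, and the Cauchy–Schwarz inequality applies.

Parseval's identity gives
$$M(h)=\frac1{2\pi}\sum_j(1-\lambda_j)^2|\varphi_j|^2+\frac{R(K_h)-R(K_h*f)}n .\tag{A.2}$$
By (F), (A.1) and $n^{-1}=o(\inf m)$, we obtain $cm\le M\le Cm$. Dominated convergence gives the approximation by AMISE. The function $M$ is continuous by (B.1), and tends to infinity as $h\to0$. So it has a minimizer, and $\kappa_n/\kappa_*\to1$.

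In the rest of this appendix the kernel is truncated, $h=h_ne^t$, $|t|\le1$, and $D:=d/dt$.

**Lemma A.1.** Uniformly in $|t|\le1$,
$$nh_n\{M(h)-M(h_n)\}=\{1+o(1)\}R(k)\big(\tfrac14e^{4t}+e^{-t}-\tfrac54\big)+O(n^{-7/10}|t|),\tag{A.3}$$
$$|\ell(h)-\ell(h_n)|\le|t|\,o_p(n^{-9/10}),\qquad|\ell_0(h)-\ell_0(h_n)|\le|t|\,O_p(n^{-9/10}),\tag{A.4}$$
$$|D\lambda_j|\le C|j|h .\tag{A.5}$$

*Proof.* Put $F_j(s):=(\chi v)(s)[1-\cos\{2j\arcsin(s/2)\}]$, extended by zero outside $[-1,1]$. Then
$$1-\lambda_j=\frac1{N_h}\int k(z)F_j(hz)\,dz,\qquad N_h=\int k(z)(\chi v)(hz)\,dz,$$
$$R(K_h)=\frac1{hN_h^2}\int k^2(z)(\chi^2v)(hz)\,dz .$$
In these integrals $D$ acts as $s\,\partial_s$ on smooth functions of $s=hz$. No derivative of $k$ occurs. For $r=0,1,2$ we obtain
$$D^r(N_h-1)=O(h^2),\qquad D^rR(K_h)=(-1)^rh^{-1}\{R(k)+O(h^2)\}.$$
Direct differentiation gives $|s\,\partial_sF_j|\le C|js|$ and $|(s\,\partial_s)^rF_j|\le C(js)^2$. For $|js|\le1$, Taylor's formula gives $(s\,\partial_s)^rF_j=2^{r-1}(js)^2+O((js)^4)$. Integrating against $k$ proves (A.5) and
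$$\big|D^r(1-\lambda_j)-2^{r-1}\sigma^2(jh)^2\big|\le C(jh)^2\min\{1,(jh)^2\}.\tag{A.6}$$

In particular $|D^2(1-\lambda_j)^2|\le C(jh)^4$, and $|D^r\lambda_j^2|\le C(jh)^2$ for $r=1,2$. Dominated convergence in (A.2) yields
$$nh_nD^2M=\{1+o(1)\}R(k)(4e^{4t}+e^{-t}).$$
After truncation, $t=0$ still minimizes $M$ up to $n^{-3}$. Comparison with $t=\pm n^{-3/2}$ gives $DM(h_n)=O(n^{-3/2})$. Integrating twice proves (A.3).

Write $\ell(h)=2\nu(p_t)$, where $p_t$ is obtained from $f$ by the multiplier $(1-\lambda_j)^2+(1-\lambda_j^2)/n$. By (A.5) and (A.6), the first two derivatives of this multiplier are at most
$$C(jh)^2\big[\min\{1,(jh)^2\}+n^{-1}\big].$$
By (F), the map $t\mapsto p_t$ is twice continuously differentiable in $L^2$, and $\|p_t'\|_2+\|p_t''\|_2=o(h_n^2)$ uniformly in $t$. Taylor's formula gives, almost surely and for all $|t|\le1$,
$$|\ell(h)-\ell(h_n)|\le2|t|\Big\{|\nu(p_0')|+\int_{-1}^1|\nu(p_\tau'')|\,d\tau\Big\}.$$
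Since $\mathrm E|\nu(g)|\le Cn^{-1/2}\|g\|_2$, the expression in braces has expectation $o(n^{-9/10})$.

For $\ell_0$ the multiplier is $(1-n^{-1})\lambda_j^2-\lambda_j$. Its first two derivatives are $O((jh)^2)$, and the same argument gives the second bound in (A.4). □

Suppose now that $R(f''')<\infty$. By (A.6), $D(1-\lambda_j)^2=\sigma^4(jh)^4+O((jh)^6)$. The relation $DM(h_n)=O(n^{-3/2})$ then becomes $nh_n^5\sigma^4R(f'')/R(k)=1+O(h_n^2)$. This completes the proof of Theorem 1.

Define $\Lambda_ng(y):=\chi(s)g(s/h_n)$ with $s=s(h_ny)$ for $|h_ny|\le\pi$, and $\Lambda_ng(y):=0$ otherwise. Then $h_nK_{[t]}(h_ny)=\Lambda_nk_t(y)/N_h$.

**Lemma A.2.** The operators $\Lambda_n$ are uniformly bounded on $L^1(\mathbb R)$ and $L^2(\mathbb R)$, and converge strongly to the identity. Moreover
$$h_n^{1/2}\|K_{[t]}-K_{[t']}\|_2\le C\omega(|t-t'|),\qquad\|K_{[t]}-K_{[t']}\|_1\le C|t-t'|^a .\tag{A.7}$$
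If $t,t'\to0$ as $n\to\infty$, then
$$h_n^{1/2}\|K_{[t]}-K_{[t']}\|_2=\{1+o(1)\}\omega(|t-t'|)+O(n^{-1}).\tag{A.8}$$

*Proof.* For $p=1,2$ we have $\|\Lambda_ng\|_p^p=\int|g(z)|^p(\chi^pv)(h_nz)\,dz$, which gives boundedness. Strong convergence is clear for continuous $g$ with compact support, and follows in general by density.

We have $\|k_t-k_{t'}\|_2=e^{-\min(t,t')/2}\omega(|t-t'|)$ and $\|k_t-k_{t'}\|_1\le C|t-t'|^a$. The variation of $N_h$ contributes $O(h_n^2|t-t'|)$, which is $o(\omega(|t-t'|))$ by Lemma 1. This gives (A.7). For (A.8), the weight $(\chi^2v)(h_nz)$ is $1+O(h_n)$ on $|z|\le h_n^{-1/2}$, and the rest of the integral is $O(n^{-2})$ by (a). □

## Appendix B

We use the following consequence of the exponential inequality for degenerate U-statistics ([Giné et al. (2000)], [Houdré and Reynaud-Bouret (2003)]). Let $F$ be a bounded symmetric degenerate kernel, and put $V^2:=\sup_y\mathrm EF(\Theta_1,y)^2$. There is an absolute constant $C$ such that, for $x\ge1$,
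$$P\Big(\Big|\sum_{i<j}F(\Theta_i,\Theta_j)\Big|>Cx^2\{nV+\|F\|_\infty\}\Big)\le Ce^{-x}.$$
For $F=g^\circ$ we have $V\le C\|g\|_2$ and $\|F\|_\infty\le4\|g\|_\infty$. Integrating the tail gives the next lemma.

**Lemma B.1.** For every $p\ge1$ and every bounded even $g$,
$$(\mathrm E|U(g)|^p)^{1/p}\le C_p\big(n^{-1}\|g\|_2+n^{-2}\|g\|_\infty\big).$$

**Lemma B.2.** Let $g_h$ be $K_h$ or $K_h*K_h$ for an admissible kernel.

(i) For $\eta\le h_0$,
$$\mathrm E\sup_{\eta/e\le h\le\eta}|U(g_h)|\le Cn^{1/20}\big(n^{-1}\eta^{-1/2}+n^{-2}\eta^{-1}\big).$$

(ii) Let the kernel be truncated, and let $\delta_n\to0$, $w_n\ge cn^{-1/10}$ and $b>0$. Suppose that
$$h_n^{1/2}\|g_{[t]}-g_{[t']}\|_2\le Cw_n(|t-t'|/\delta_n)^b\quad\text{whenever }|t-t'|\le\delta_n .$$
Then $Y_n(u):=nh_n^{1/2}U(g_{[\delta_nu]}-g_{[0]})/w_n$ is asymptotically equicontinuous on compact sets. Moreover $\mathrm E\sup_{|u|\le r}|Y_n(u)|\le Cr$ for $1\le r\le1/\delta_n$.

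*Proof.* Let $h,h'\asymp\eta$, with $\log h$ and $\log h'$ in a given cell of length at most $\epsilon\le1$. We claim that there is an even function $G$, depending only on the cell, with
$$|g_h-g_{h'}|\le G,\qquad\|G\|_\infty\le C/\eta,\qquad\|G\|_1\le C\epsilon^{a/3}.\tag{B.1}$$
Consider first the oscillation of $k(s(\theta)/h)/h$ over the cell. Its integral over $|s|\le1$ is $O(\epsilon^a)$ by (b). On $|s|>1$, use Hölder's inequality with exponents $3$ and $3/2$. Since $v\in L^{3/2}(-2,2)$, conditions (a) and (b) bound this part by $C\eta^{-2/3}e^{-c/\eta}\epsilon^{a/3}$. The same bounds control the oscillation of $N_h$, which proves (B.1) for $K_h$. For $K_h*K_h$, convolve this bound with $2\sup_hK_h$, the supremum being over the cell. That function has bounded integral. Truncation does not affect the argument.

If $|g|\le G$, then $|U(g)|\le U(G)+6\|f\|_\infty\|G\|_1$. Take $\epsilon=n^{-12/a}$, so that $\|G\|_1\le Cn^{-4}$ and $\|G\|_2\le Cn^{-2}\eta^{-1/2}$. Fix $p\ge240/a$, and in part (ii) also require $p>2/b$.

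The $L^p$ norm of a maximum of $q$ variables is at most $q^{1/p}$ times the largest individual norm. There are $O(n^{12/a})$ cells. By Lemma B.1, the largest oscillation of $U(g_h)$ within a cell therefore has $L^p$ norm at most
$$Cn^{1/20}n^{-2}\eta^{-1}.\tag{B.2}$$
Applying Lemma B.1 also at one point of each cell proves (i).

For (ii), take an interval of length $d\le1$ in the variable $u$. Bisect it repeatedly until the cells have length at most $\epsilon$ in the variable $t$. At level $i$ there are $2^i$ increments of $Y_n$. By Lemma B.1, each has $L^p$ norm at most $C\{(d2^{-i})^b+n^{-4/5}\}$. Multiply by $2^{i/p}$, sum over the levels, and use (B.2) within the final cells. The oscillation of $Y_n$ over the interval then has $L^p$ norm at most $C(d^b+n^{-3/4})$.

Adding unit intervals gives the bound $Cr$. The largest oscillation over $O(r/d)$ intervals of length $d$ has $L^p$ norm at most $C(r/d)^{1/p}(d^b+n^{-3/4})$. Letting $n\to\infty$ and then $d\to0$ gives equicontinuity. □

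## Appendix C

Theorems 1–6 also hold on the real line, with $K_h(x)=k(x/h)/h$, $\kappa=h^{-2}$ and $0<h\le h_0$. Condition (F) is replaced by $\int y^4|\varphi(y)|^2dy<\infty$, where $\varphi$ is the characteristic function of $f$. The proofs need three changes.

1. Set $s(x)=x$ and $v=\chi=N_h=1$. Then $\Lambda_n$ is the identity, and $2\arcsin(s/2)$ becomes $s$.
2. Replace sums over frequencies by integrals, and $\lambda_j(h)$ by $\hat k(hy)$. In particular $g_q(x)=\int_{-q}^qe^{iyx}dy$ in the proof of Theorem 6.
3. The first lower bound in (A.1) is used only on a set of frequencies where $\varphi$ does not vanish. Take a compact interval, not containing zero, on which $|\varphi|\ge1/2$. On it, $1-\hat k(hy)\ge ch^2$ for all $h\le h_0$.
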